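# The Value of Type Identifiers in Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual dynamic pricing with $K$ unknown linear buyer types in dimension $d$. After each of $T$ posted prices, the seller sees the purchase decision and an identifier of the type that arrived. The best known regret is $\widetilde O(K\sqrt{dT})$, the same as without identifiers. We determine the minimax exponent for every population size. If $K=T^\kappa$, and $d=T^{o(1)}$ grows faster than every power of $\log T$, the exponent is
$$\max\Big\{\tfrac12,\ \min\big\{\tfrac{1+2\kappa}{3},\ \tfrac{2+\kappa}{4},\ \tfrac34\big\}\Big\}.$$
For $T\ge dK^{5/2}$, $K\ge4$ and $d$ at least polylogarithmic, not knowing the type vectors costs $\widetilde\Theta((Kd)^{2/3}T^{1/3})$, and we attain this rate in polynomial time.

## 1 Introduction

In contextual pricing, a seller repeatedly sees the features $u_t\in\mathbb R^d$ of a product, posts a price, and learns whether the buyer accepted. Most work gives all buyers one linear valuation, up to noise. Lykouris et al. (2025) instead draw each buyer from a population of $K$ unknown types $\theta_1,\dots,\theta_K$, where type $i$ has value $\langle\theta_i,u_t\rangle$. For anonymous buyers they prove an upper bound of $\widetilde O(K\sqrt{dT})$ and, at long horizons, a lower bound of $\Omega(\sqrt{KdT})$.

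They also propose a model in which an *identifier* of the type is revealed after the round. This describes a store that must show everyone the same price but later sees each visitor's account. Here $K$ can be the number of customers, so the dependence on $K$ is the main issue. Their algorithm for this model is efficient, but its regret is again $\widetilde O(K\sqrt{dT})$, which is vacuous once $K\ge\sqrt{T/d}$.

Identifiers do not split the problem into $K$ separate searches. The seller chooses a price before knowing whom it will query, and a rare type can decide which price is optimal. She can learn about that type individually, pool it with similar types, or ignore it. This leads to our question:

> *How much is it worth to know who the buyer was?*

### 1.1 Our Contribution

**The minimax exponent.** Let $K=T^\kappa$ and let $d$ be as in the abstract. We show that the minimax regret is $T^{\alpha+o(1)}$, with four phases (Corollary 5.2).

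| Number of types | Minimax regret | Exponent $\alpha$ |
|---|---|---|
| $K\le T^{1/4}$ | $\sqrt T$ | $1/2$ |
| $T^{1/4}\le K\le T^{2/5}$ | $K^{2/3}T^{1/3}$ | $(1+2\kappa)/3$ |
| $T^{2/5}\le K\le T$ | $K^{1/4}\sqrt T$ | $(2+\kappa)/4$ |
| $K\ge T$ | $T^{3/4}$ | $3/4$ |

The previous bound for this model has exponent $1/2+\kappa$. Identifiers thus make heterogeneity essentially free up to $T^{1/4}$ types. The regret stops growing at $K\approx T$, where buyers no longer return.

**A polynomial-time algorithm (Section 3).** Our algorithm has regret $\widetilde O(\sqrt{\min\{K,d\}T}+(Kd)^{2/3}T^{1/3})$ and does not need to know $K$. The first term is the bound that Lykouris et al. obtain when the entire type vector is revealed. It disappears if the type frequencies are known. In the range $T\gtrsim dK^3$ of their anonymous lower bound, our regret is $\widetilde O(K^{1/6}\sqrt{dT})$, so identifiers provably help.

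**Refinements for many types (Section 4).** For large $K$, it is better to pool types than to learn each one. We obtain regret $\widetilde O(K^{1/4}d^{3/4}\sqrt T)$ for all $K$, and $\widetilde O(K^{1/4}\sqrt{dT})$ for $K\ge(T/d)^{2/3}$. The analysis measures information about a small, unobserved sample of the population, and uses the identifiers to reduce variance.

**Lower bounds (Section 5).** One family of instances matches these rates. For oblivious contexts and $d\gtrsim\log^4T$, the match is up to logarithms in all of $K,d,T$, except when $(T/d)^{2/5}<K<(T/d)^{2/3}$. In that range we need slightly larger $d$, and a factor $d^{1/4}T^{o(1)}$ remains.

### 1.2 Related Work

We build on three lines of work.

**(I) Pricing with finitely many types.** Without contexts, the problem was studied by Cesa-Bianchi et al. (2019) and Bacchiocchi et al. (2025). The closest result to ours is the identifier theorem in Section 5 of Lykouris et al. (2025). We keep their idea of running one contextual search per type, but we explore differently. Bollini et al. (2026) study the same feedback in non-contextual Stackelberg games. They obtain $\widetilde O(\sqrt T)$ regret, with the other parameters treated as constants.

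**(II) Contextual search and one-sided feedback.** Our forecasts use the centroid cuts of Lobel et al. (2018) and the shallow cuts of Cohen et al. (2020). Checking a forecast that is usually right resembles apple tasting (Helmbold et al., 2000). Our tests adapt inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

**(III) Information-theoretic regret analysis.** Section 4 follows Russo and Van Roy (2016), with minimax duality as in Bubeck et al. (2015). Measuring information about a compressed statistic appears in Dong and Van Roy (2018). Replacing a mixture by a sample from it is Maurey's method. Cesa-Bianchi et al. (2017) use chaining under partial feedback.

## 2 Setup and Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $K,d,T$.

**Problem setup.** Known sets $\Theta\subseteq[0,1]^d$ and $\mathcal U\subseteq\mathbb S^{d-1}$ satisfy $\langle\theta,u\rangle\in[0,1]$ for all $\theta\in\Theta$ and $u\in\mathcal U$. There are at most $K$ unknown types $\theta_i\in\Theta$, with unknown weights $w_i$ summing to one. In round $t\in[T]$:

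1. An adversary picks $u_t\in\mathcal U$.
2. The seller sees $u_t$ and posts $p_t\in[0,1]$.
3. An identifier $z_t\sim w$ is drawn independently.
4. The seller sees $z_t$ and $y_t=\mathbf 1\{\langle\theta_{z_t},u_t\rangle\ge p_t\}$, and earns $p_ty_t$.

Contexts may depend on the past. They are *oblivious* if they are fixed before play.

**Benchmark.** Regret is the expected shortfall against a seller who knows $(\theta,w)$ and maximizes $p\sum_iw_i\mathbf 1\{\langle\theta_i,u_t\rangle\ge p\}$ in each round. We write $R^\star(K,d,T)$ for the minimax regret, in the worst case over $\Theta$ and $\mathcal U$.

**The price grid.** Let $L=\lceil\log_2(4dT)\rceil$, $\Lambda=L+1$ and $h=2^{-L}$. For the upper bounds we restrict prices to $\mathcal P=\{0,h,\dots,1\}$, which loses at most $hT\le1$. Within a round, $v_i\in\mathcal P$ is the value of type $i$ rounded down. Type $i$ then buys at $p\in\mathcal P$ exactly when $p\le v_i$.

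**Forecasts.** A forecast $m_i\in\mathcal P$ *errs at* $p$ if $\mathbf 1\{m_i\ge p\}\ne\mathbf 1\{v_i\ge p\}$. The next lemma is proved in Appendix A.

**Lemma 2.1 (Forecasts).** *Suppose $|v_i-\langle\theta_i,u_t\rangle|\le h$ in every round. Before posting a price, the seller can compute a forecast $m_i$ for each type, and declare the type open or closed, so that the following hold.*

1. *A closed type has $0\le v_i-m_i\le O(1/T)$.*
2. *An open type has a known scale $s_i\ge h$ with $|v_i-m_i|\le\Gamma s_i$, where $1\le\Gamma=O(d)$.*
3. *Define the progress of an open type by*
$$\mathsf{prog}_i(p)=\mathbf 1\{|p-m_i|\le s_i\}+\mathbf 1\{m_i\text{ errs at }p\}\,|p-m_i|/s_i,$$
*and set $\mathsf{prog}_i=0$ for a closed type. Then $\sum_{t:z_t=i}\mathsf{prog}_i(p_t)=\widetilde O(d)$.*

If an open type errs at $p$, then $\mathsf{prog}_i(p)\ge1$.

**Basic pricing facts.** For nonnegative weights $\bar w$ of total at most one, define
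$$\mathsf{rev}_{\bar w}(p)=p\sum_{i:v_i\ge p}\bar w_i,\qquad B_{\bar w}(p)=p\sum_{i:m_i\ge p}\bar w_i,\qquad U_{\bar w}(p)=\sum_{i\text{ open}:\ m_i<p\le v_i}\bar w_i .$$
These are the revenue, the forecast revenue and the unforeseen demand. Lowering a price by $\delta$ reduces $B_{\bar w}$ by at most $\delta$. Moreover,
$$\max_p\mathsf{rev}_{\bar w}(p)\le\max_p(B_{\bar w}+U_{\bar w})(p)+O(1/T),\qquad \mathsf{rev}_{\bar w}(p)\ge B_{\bar w}(p)-\sum_{i\text{ open, errs at }p}\bar w_i. \tag{1}$$
For the first inequality, lower the optimal price by $O(1/T)$, so that every closed type that was buying is forecast to buy. The second holds because closed types have $m_i\le v_i$.

Let $\hat w_t$ be the empirical distribution of $z_1,\dots,z_{t-1}$, with $\hat w_1=0$. By Bernstein's inequality, with probability at least $1-1/T$,
$$\hat w_{t,i}\le2w_i+\widetilde O(1/t)\quad\text{and}\quad w_i\le2\hat w_{t,i}+\widetilde O(1/t)\qquad\text{for all }i,t. \tag{2}$$

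## 3 A Polynomial-Time Algorithm with Optimal Regret at Long Horizons

There are two ways to learn about a type. A price near its forecast always makes progress, but may lose much revenue. A nearly optimal price above its forecast is cheap, but makes progress only if the forecast errs. Algorithm 1 gives a bonus to prices of the first kind, and tests those of the second kind at every scale. We assume $Kd\le T$, since otherwise the bound below is trivial.

**Algorithm 1 (`MultiTest`).** In round $t$:

1. Compute the forecasts. Let $\bar w=\hat w_t$, and let $K_t$ be the number of identifiers seen so far (at least 1). If the weights are known, use $\bar w=w$ and $K_t=K$. Set $\gamma=(T/(K_td))^{1/3}$ and $\varepsilon=\gamma^{-2}$.
2. Let $G(p)$ be the $\bar w$-weight of the open types with $|p-m_i|\le s_i$. Let $p_0$ maximize $B_{\bar w}+\gamma G$ on $\mathcal P$, with maximum $V$. Set $g(p)=V-B_{\bar w}(p)+\varepsilon$.
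3. Consider every length $\rho\in\{2^{-1},\dots,2^{-\Lambda}\}$, every interval $I=[a\rho,(a+1)\rho)$ with $a\in\{0,\dots,1/\rho\}$, and every level $\alpha\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,2^L\varepsilon\}$. Let $W_I$ be the $\bar w$-weight of the types with $m_i\in[(a-4)\rho,(a+1)\rho)$. To the smallest $p\in I\cap\mathcal P$ with $g(p)\le\alpha$, if one exists, add probability
$$\frac{\varepsilon(\rho+W_I)}{7\Lambda^2\alpha}.$$
4. Put the remaining probability on $p_0$, and sample the price.

**Theorem 3.1.** *With known weights, `MultiTest` has regret $\widetilde O((Kd)^{2/3}T^{1/3})$. Unknown weights add $\widetilde O(\sqrt T)$ for oblivious contexts and $\widetilde O(\sqrt{\min\{K,d\}T})$ in general. Each round takes time $\mathrm{poly}(K,d,T)$.*

The key step is a per-round inequality, proved in Appendix B.

**Lemma 3.2 (Regret versus progress).** *Steps 3 and 4 define a probability distribution. Let $p$ be drawn from it, and let $\Phi=\sum_i\bar w_i\min\{1,\mathbb E\,\mathsf{prog}_i(p)\}$. Then*
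$$\max\mathsf{rev}_{\bar w}-\mathbb E\,\mathsf{rev}_{\bar w}(p)\le2\gamma^{-2}+O(\gamma\Lambda^4)\,\Phi+O(1/T).$$

*Proof of Theorem 3.1.* We sum Lemma 3.2 over rounds. The terms $\gamma_t^{-2}$ total at most $(Kd)^{2/3}T^{1/3}$. With known weights, $\mathbb E\sum_t\Phi_t=\widetilde O(Kd)$ by Lemma 2.1, which proves the first claim.

With unknown weights, (2) gives
$$\Phi_t\le2\sum_{i\text{ seen}}w_i\,\mathbb E\,\mathsf{prog}_i(p_t)+\widetilde O(K_t/t).$$
After the $j$-th distinct identifier has appeared, $\gamma_t\le(T/(jd))^{1/3}$. Therefore, on the event (2), the expected sum of $\gamma_t\Phi_t$ is at most
$$\sum_{j\le K}(T/(jd))^{1/3}\,\widetilde O(d)+\widetilde O\big(K^{2/3}(T/d)^{1/3}\big)=\widetilde O\big((Kd)^{2/3}T^{1/3}\big).$$
Failure of (2) costs at most 1 in expectation.

Passing from $\mathsf{rev}_{\hat w_t}$ to $\mathsf{rev}_w$ costs $2\max_p|\mathsf{rev}_{\hat w_t}-\mathsf{rev}_w|$ per round. Halfspaces restricted to the $K$ types have VC dimension at most $\min\{K,d+1\}$. So this cost has mean $\widetilde O(\sqrt{\min\{K,d\}/t})$, even after maximizing over contexts. For oblivious contexts, only thresholds in one fixed direction matter, and the mean is $\widetilde O(t^{-1/2})$.

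The grid has $O(dT)$ points, and Appendix A shows how to compute the forecasts in polynomial time. ∎

## 4 Refinements for Many Types via Ghost Panels

The next result is statistical. We do not claim an efficient implementation.

**Theorem 4.1.** *For all $K,d,T$,*
$$R^\star(K,d,T)=\widetilde O\Big(\min\big\{K^{1/4}d^{3/4}\sqrt T,\ \ K^{1/4}\sqrt{dT}+d^{1/3}T^{2/3},\ \ d^{1/4}T^{3/4}\big\}\Big).$$

The lemmas of this section are proved in Appendix C.

### 4.1 Three Tools

We first pass to a finite Bayesian problem. An *environment* consists of types, weights, and a deterministic rule for choosing contexts.

**Lemma 4.2 (Bayesian reduction).** *Up to an additive $O(1)$, it suffices to bound the Bayesian regret under every known, finitely supported prior on environments. We may assume that the types lie in a known set of log-cardinality $\widetilde O(d)$. We may also assume that $v_i\in\mathcal P$ is a known function of $\theta_i$ and the context, and satisfies the hypothesis of Lemma 2.1.*

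Next we need the forecast revenue $B_w$. The forecasts depend on past arrivals, so uniform convergence over halfspaces does not control $B_{\hat w_t}-B_w$. Correcting the empirical weights online avoids this problem.

**Lemma 4.3 (Tracking).** *Let the forecasts be any functions of the past and the current context. The seller can compute weights $\tilde w_t$ from the past such that $e_t=\max_p|B_{\tilde w_t}(p)-B_w(p)|$ satisfies $\mathbb E\sum_te_t=\widetilde O(K^{1/4}\sqrt T)$.*

A *ghost panel* $Z$ of size $k$ consists of $k$ independent pairs $(i,\theta_i)$ with $i\sim w$. It is drawn once, independently of the interaction given the environment, and is used only in the analysis. Its entropy is $\widetilde O(kd)$, whatever the value of $K$.

Fix a round and condition on the history, including the current context. Let $p^*\in\mathcal P$ be a target price determined by the environment. Let $p(\cdot)$ be its posterior quantile function. Using independent randomization, write $p^*=p(\omega^*)$ with $\omega^*$ uniform on $(0,1]$.

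A *Thompson step* posts $p(\omega)$ for an independent uniform $\omega$, and yields the observation $O=(\omega,z,y)$. Let $\mathcal I_t(k)$ be the conditional mutual information between $Z$ and $O$. If every round is a Thompson step with probability at least $1/2$, the chain rule gives
$$\mathbb E\sum_t\mathcal I_t(k)=\widetilde O(kd). \tag{3}$$

We use the following notation.

- The interval $(0,1]$ is split into $A$ equal *cells*, and $a^*\in[A]$ indexes the cell of $\omega^*$.
- Intervals $J_1,\dots,J_A$ of length at least $1/A$ are *balanced* if a uniform point of a uniformly chosen $J_a$ is uniform on $(0,1]$.
- For a function $\phi(i,\theta)$, we write $\langle\phi\rangle=\sum_iw_i\phi(i,\theta_i)$.
- For a function $f(O)$, we write $\bar f(J)$ for its mean given the environment when $\omega$ is uniform on $J$.

**Lemma 4.4 (Ghost panel).** *Draw $a'$ from the conditional law of $a^*$ given $Z$, using fresh randomness. Then $a'$ is uniform on $[A]$. Let $\phi_1,\dots,\phi_A$ and $f$ be $[-1,1]$-valued functions determined by the history.*

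*(a) For $0<\lambda\le1/2$,*
$$\mathbb E\langle\phi_{a^*}\rangle\le\mathbb E\langle\phi_{a'}\rangle+\lambda\,\mathbb E\langle\phi_{a^*}^2\rangle+\frac{\log A}{\lambda k}.$$
*(b) For $0<\lambda\le1$ and balanced intervals $(J_a)$,*
$$\big|\mathbb E\bar f(J_{a'})-\mathbb Ef(O)\big|\le\lambda\,\mathbb Ef(O)^2+\frac{A\,\mathcal I_t(k)}{\lambda}.$$

### 4.2 Two Pricing Strategies

We apply part (b) to forecast errors. Identifiers ensure that there are only $\widetilde O(Kd)$ such errors in total, which keeps the variance term small.

**Lemma 4.5 (Thompson sampling).** *Let $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. Thompson sampling for the optimal price has Bayesian regret*
$$\widetilde O\Big(\varepsilon T+\min\big\{K^{1/4}\sqrt T+d\sqrt K/\varepsilon+d/\varepsilon^2,\ \ d/\varepsilon^3\big\}\Big).$$

To remove the term $d/\varepsilon^2$, we occasionally mark down the sampled price. Markdowns teach the seller about individual types whose forecasts are close to the target price. The other types can be pooled at a coarse resolution.

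**Lemma 4.6 (Thompson sampling with markdowns).** *For positive integers $A,k$ and $0<\zeta\le1/2$, some policy has Bayesian regret*
$$\widetilde O\big(K^{1/4}\sqrt T+Akd+T/k+\zeta T/A+Kd^2/\zeta\big).$$

*Proof of Theorem 4.1.* In Lemma 4.5, take $\varepsilon\asymp\max\{K^{1/4}\sqrt{d/T},(d/T)^{1/3}\}$ for the second bound and $\varepsilon\asymp(d/T)^{1/4}$ for the third. If the chosen $\varepsilon$ exceeds 1, the bound is trivial.

If $T\le K^{3/2}d^{5/2}$, the second bound implies the first. Otherwise, apply Lemma 4.6 with
$$A=\lceil\sqrt{Kd}\rceil,\qquad k=\lceil\sqrt{T/(Ad)}\rceil,\qquad\zeta=\tfrac12K^{3/4}d^{5/4}T^{-1/2}.$$
Each term is then $O(K^{1/4}d^{3/4}\sqrt T)$. ∎

## 5 Lower Bounds and the Minimax Rate

Define
$$\Psi=\min\big\{(Kd)^{2/3}T^{1/3},\ K^{1/4}\sqrt{dT},\ d^{1/4}T^{3/4}\big\}.$$
The minimum passes from one term to the next at $K=(T/d)^{2/5}$ and at $K=T/d$.

**Theorem 5.1.** *There is a constant $C$ such that the following hold for $K\ge4$, $T\ge C$ and $C\log^4T\le d\le T$, even with known weights and oblivious contexts.*

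*(a) If $K\le(T/d)^{2/5}$ or $K\ge(T/d)^{2/3}$, the minimax regret is at least $\Psi/\mathrm{polylog}(T)$.*

*(b) For each $\eta>0$ there is $C_\eta$ such that, if $T\ge C_\eta$ and $d\ge(\log T)^{C_\eta}$, the minimax regret is at least $T^{-\eta}\Psi$.*

The proof is in Appendix D. The instances have many nearly optimal prices, with a group of rare types placed at each. In a few secret contexts, a group buys more often and makes its price optimal. The seller can discover this by testing the prices one at a time, or by learning the secrets in other contexts. Bounded independence blocks the second route until she has observed the same buyer several times.

**Corollary 5.2.** *In the range of Theorem 5.1(a), the minimax regret is $\widetilde\Theta(\Psi)$ with known weights. It is $\widetilde\Theta(\sqrt T+\Psi)$ with unknown weights and oblivious contexts.*

*If $K=T^{\kappa+o(1)}\ge4$, $d=T^{o(1)}$ and $\log d/\log\log T\to\infty$, then*
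$$R^\star(K,d,T)=T^{\max\{1/2,\ \min\{(1+2\kappa)/3,\ (2+\kappa)/4,\ 3/4\}\}+o(1)}.$$

*Proof.* Unknown weights force regret $\Omega(\sqrt T)$. Take two types with values $1/2$ and $1$, where the second has weight $1/2\pm1/(8\sqrt T)$. The two signs cannot be distinguished with better than constant probability, and no price is $o(T^{-1/2})$-optimal for both. The rest follows from Theorems 3.1, 4.1 and 5.1, since $d^{1/3}T^{2/3}\le K^{1/4}\sqrt{dT}$ when $K\ge(T/d)^{2/3}$. ∎

## 6 Discussion

Identifiers play two roles. Up to $K=(T/d)^{2/5}$, it is optimal to learn each type individually, and this takes polynomial time. For larger populations, they reduce the noise in learning aggregate demand.

Several questions remain open. We expect that $d^{3/4}$ in Theorem 4.1 can be replaced by $\sqrt d$, but have not proved it. We do not know whether a polynomial-time algorithm can beat $(Kd)^{2/3}T^{1/3}$ for large $K$. Our lower bounds need polylogarithmic dimension, and the rates for constant $d$ may be smaller. Finally, for small $K$ and adaptive contexts, we place the cost of unknown weights only between $\sqrt T$ and $\sqrt{\min\{K,d\}T}$.

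# Appendix

## A Proofs for Section 2

### A.1 Forecasts from Shallow Cuts (Proof of Lemma 2.1)

Let $\theta$ be uniform on a convex body in $\mathbb R^d$, and let $X=\langle\theta,u\rangle$ have mean $\bar x$ and standard deviation $\sigma$. We use four standard facts. The first three are in Lovász and Vempala (2007, Section 5), and the last is in Kannan et al. (1995, Theorem 4.1).

- Each side of $\bar x$ has probability at least $1/e$.
- The density of $X$ is at most $1/\sigma$.
- $\mathbb P(|X-\bar x|\ge r\sigma)\le e^{1-r}$.
- $|X-\bar x|\le(d+1)\sigma$ everywhere on the body.

For type $i$, maintain a body $C_i$, initially $[-1,2]^d$. At the start of a round, intersect it with $\{-h\le\langle\theta,u_t\rangle\le1+h\}$. If type $i$ buys at $p$, intersect it with $\{\langle\theta,u_t\rangle\ge p-2h\}$. If it declines, intersect it with $\{\langle\theta,u_t\rangle\le p+2h\}$. The ball of radius $h$ around $\theta_i$ is never cut. So $\log\mathrm{vol}(C_i)$ falls by at most $d\log(3\sqrt d/h)$ in total.

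Compute $\bar x$ and $\sigma$ for $C_i$ and $u_t$. If $\sigma<50h$, declare the type closed, and let $m_i$ be the largest grid point not exceeding $\max\{0,\bar x-(d+1)\sigma-h\}$. Otherwise, declare it open, set $s_i=\sigma/50$, and let $m_i$ be the grid point nearest $\bar x$. Then $|m_i-\bar x|\le h\le s_i$. Claims 1 and 2 follow from the fourth fact.

Suppose an open type arrives. If $|p-m_i|\le s_i$, the cut passes within $4s_i$ of $\bar x$. It keeps at most a fraction $1-1/e+0.08<3/4$ of the volume. If $m_i$ errs at $p$ and $|p-m_i|=rs_i$, the cut keeps at most a fraction $\min\{3/4,\ e^{1-(r-3)/50}\}$. In both cases the log-volume falls by $\Omega(\mathsf{prog}_i(p))$, which proves claim 3.

Estimating $\bar x$ and $\sigma$ to within $\sigma/100$ changes only the constants. The polytope $C_i$ has $O(d+T)$ facets and contains a ball of radius $h$. Random-walk sampling therefore gives such estimates in polynomial time, with total failure probability at most $1/T$ (Bertsimas and Vempala, 2004). ∎

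## B Proofs for Section 3

### B.1 Regret versus Progress (Proof of Lemma 3.2)

We drop the subscript $\bar w$. By construction,
$$\varepsilon\le g\le3\gamma\le2^L\varepsilon,\qquad\gamma G\le g,\qquad g(p-\delta)\le g(p)+\delta\quad(\delta\ge0). \tag{4}$$

**Cost of the tests.** For each length $\rho$ we have $\sum_I(\rho+W_I)\le2+5=7$. There are $\Lambda$ lengths and $\Lambda$ levels. So the tests have total probability at most 1, and they contribute at most $\varepsilon$ to $\mathbb E[V-B(p)]$. At $p_0$ we have $V-B(p_0)=\gamma G(p_0)$, and $\mathbb EG(p)\le\Phi$. With (1), this gives
$$\mathbb E\,\mathsf{rev}(p)\ge V-\varepsilon-(\gamma+1)\Phi. \tag{5}$$

**Unforeseen demand.** Fix $p^*\in\mathcal P$. Put $g^*=g(p^*)$ and $\beta=1/(224\gamma\Lambda^4)$. Call a type counted in $U(p^*)$ *missed* if $\mathbb E\,\mathsf{prog}_i(p)<\beta$. The other types counted in $U(p^*)$ have total weight at most $\Phi/\beta$. We claim that the missed types have total weight at most $g^*$.

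Each missed type has $2\rho\le p^*-m_i<4\rho$ for one of the $\Lambda$ lengths. Fix $\rho$, let $\mathcal M$ be the corresponding set of missed types, and let $W$ be its weight. Take the interval $I$ of length $\rho$ containing $p^*$, and the level $\alpha\in[g^*,2g^*)$. Then $W_I\ge W$.

The test for $(I,\alpha)$ exists and lies in $(p^*-\rho,p^*]$. Every $i\in\mathcal M$ errs there, with progress at least $\rho/\bar s_i$, where $\bar s_i=\min\{s_i,\rho\}$. Since $i$ is missed,
$$\bar s_i\ge\frac{\varepsilon\rho(\rho+W)}{14\Lambda^2g^*\beta}.$$

On the other hand, type $i$ is counted by $G$ at no fewer than $\bar s_i/h$ grid points of $(p^*-4\rho,p^*]$. This interval has at most $4\rho/h$ grid points. By (4), $G\le(g^*+4\rho)/\gamma$ at each of them. Hence
$$\sum_{i\in\mathcal M}\bar w_i\bar s_i\le4\rho(g^*+4\rho)/\gamma.$$
Combining the last two displays,
$$W(\rho+W)\le\frac{g^*(g^*+4\rho)}{4\Lambda^2}\le\frac{g^*}\Lambda\Big(\rho+\frac{g^*}\Lambda\Big).$$
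Thus $W\le g^*/\Lambda$, and summing over $\rho$ proves the claim.

It follows that $B(p^*)+U(p^*)\le B(p^*)+g^*+\Phi/\beta=V+\varepsilon+\Phi/\beta$. Together with (1) and (5), this proves the lemma. ∎

## C Proofs for Section 4

### C.1 Bayesian Reduction (Proof of Lemma 4.2)

We adapt the perturbation coupling of Lykouris et al. (2025). Let $\eta=h/T^2$. Round types and contexts to finite nets in $\Theta$ and $\mathcal U$, so that inner products change by at most $\eta$. The net of types has log-cardinality $\widetilde O(d)$.

Define a finite game whose contexts are pairs $(\hat u,\delta)$, with $\hat u$ in the net and $\delta\in\{0,\eta,\dots,h-\eta\}$. The value $v_i$ is $\langle\hat\theta_i,\hat u\rangle+\delta$, rounded down to $\mathcal P$.

To use a policy for this game, draw $\delta$ uniformly in each round, and post $\max\{p-\delta,0\}$ when the policy asks for $p$. The real answer can differ from the answer in the game only if $\langle\theta_{z_t},u_t\rangle+\delta$ is within $\eta$ of a multiple of $h$. This has probability at most $3/T^2$. So the two runs agree except with probability $3/T$. When they agree, revenues and benchmarks differ by $O(h)$ per round.

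In the finite game, the seller has finitely many deterministic policies. By the minimax theorem, its minimax regret is the supremum, over finitely supported priors, of the optimal Bayesian regret. ∎

### C.2 Tracking the Forecast Revenue (Proof of Lemma 4.3)

Use epochs $n<t\le2n$, with $n$ a power of two. Start an epoch at $\tilde w_i=(N_i+1)/(n+K)$, where $N_i$ counts the arrivals of type $i$ so far. Since $\mathbb E[1/(N_i+1)]\le1/((n+1)w_i)$, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(w\|\tilde w)\le\log\mathbb E\sum_iw_i^2/\tilde w_i\le K/n.$$

Let $I$ range over the dyadic subintervals of $[0,1)$ of length at least $h$. For a vector $x$, write $x(I)=\sum_{i:m_i\in I}x_i$, using the current forecasts. After round $t$, set
$$g_{t,i}=\sum_{I\ni m_i}\big(\tilde w_t(I)-\mathbf 1\{m_{z_t}\in I\}\big),\qquad\tilde w_{t+1,i}\propto\tilde w_{t,i}\,e^{-\eta g_{t,i}},\qquad\eta=\sqrt K/n.$$
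This is exponentiated gradient (Kivinen and Warmuth, 1997) with $|g_{t,i}|\le\Lambda$. Its standard guarantee over the epoch is
$$\sum_t\langle\tilde w_t-w,g_t\rangle\le\mathrm{KL}(w\|\tilde w_{n+1})/\eta+\eta n\Lambda^2/2,$$
and the right side has mean $O(\Lambda^2\sqrt K)$.

Given the past and the context, the $t$-th summand has mean $\sum_I(\tilde w_t-w)(I)^2$. Each interval $[0,p)$ is a disjoint union of at most $\Lambda$ dyadic intervals, so $e_t^2\le\Lambda\sum_I(\tilde w_t-w)(I)^2$. Summing over epochs gives $\mathbb E\sum_te_t^2=\widetilde O(\sqrt K)$. The Cauchy–Schwarz inequality finishes the proof. ∎

### C.3 Ghost Panel Inequalities (Proof of Lemma 4.4)

The pairs $(Z,a')$ and $(Z,a^*)$ have the same law, so $a'$ is uniform.

**(a)** Let $S_a$ be the average of $\phi_a-\lambda\phi_a^2$ over the panel. We have $e^{x-x^2}\le1+x$ for $x\ge-1/2$. So, given the environment, $\mathbb E\exp(\lambda k(S_a-\langle\phi_a\rangle))\le1$. Hence
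$$\mathbb E\max_a(S_a-\langle\phi_a\rangle)\le\frac{\log A}{\lambda k}.$$
The panel is independent of $a^*$ given the environment. Therefore
$$\mathbb E\langle\phi_{a^*}-\lambda\phi_{a^*}^2\rangle=\mathbb ES_{a^*}=\mathbb ES_{a'}\le\mathbb E\langle\phi_{a'}\rangle+\frac{\log A}{\lambda k}.$$

**(b)** Let $D_{\omega,a}$ be the KL divergence of the law of $(z,y)$ given $(\omega,a'=a)$ from its law given $\omega$ alone. The Donsker–Varadhan inequality, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\big|\mathbb E[f\mid\omega,a'=a]-\mathbb E[f\mid\omega]\big|\le\lambda\,\mathbb E[f^2\mid\omega]+D_{\omega,a}/\lambda.$$
Average this over uniform $a$ and uniform $\omega\in J_a$. By balance, the terms that do not involve $a$ average to $\mathbb Ef$ and $\mathbb Ef^2$. Since $|J_a|\ge1/A$, the average of $D_{\omega,a}$ is at most
$$\sum_a\int_0^1D_{\omega,a}\,d\omega=A\cdot I(a';O)\le A\,\mathcal I_t(k),$$
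where the last step is data processing. ∎

### C.4 Chaining over Quantiles (Proof of Lemma 4.5)

We first fix notation for this proof and the next. Given $A$, let $b_a=p(a/A)$, with $b_0=b_{-1}=0$, and let $\rho_a=b_a-b_{a-2}$. Then $\mathbb E\rho_{a^*}\le2/A$. Let $J_a$ be cell $a-1$, counted cyclically. These intervals are balanced. If $a^*>1$ and $\omega\in J_{a^*}$, then
$$b_{a^*-2}\le p(\omega)\le p^*\le b_{a^*}. \tag{6}$$

**Nearby prices earn similar revenue from each buyer.** Let $p^*$ maximize $\mathsf{rev}_w$, and let $F(p)=\sum_{i:v_i\ge p}w_i$. For $p\le p^*$, optimality gives $p(F(p)-F(p^*))\le(p^*-p)F(p^*)$. Hence
$$\sum_iw_i\big|p\mathbf 1\{v_i\ge p\}-p^*\mathbf 1\{v_i\ge p^*\}\big|\le2(p^*-p).$$
Now take $p=p(\omega)$ with $\omega$ uniform on $J_{a^*}$. By (6) and $\mathbb P(a^*=1)=1/A$, the left side has mean at most $5/A$.

**The chain.** Let $\varepsilon=2^{-n}$. Write $J^j$ for $J_{a^*}$ when $A=2^j$, and write $\mathsf{rev}(J)$ for the mean of $\mathsf{rev}_w(p(\omega))$ over $\omega\in J$. Since $J^0=(0,1]$, the regret of the round is at most
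$$5\varepsilon+\sum_{j=1}^n\mathbb E\big[\mathsf{rev}(J^j)-\mathsf{rev}(J^{j-1})\big].$$

Fix $j$ and $A=2^j$. The interval $J^{j-1}$ is a function $J'_{a^*}$ of $a^*$, and the intervals $(J'_a)$ are also balanced. Let $\phi_a(i,\theta)$ be the mean payment of type $\theta$ over $J_a$, minus its mean payment over $J'_a$. The $j$-th term of the chain equals $\mathbb E\langle\phi_{a^*}\rangle$. By the previous paragraph,
$$\mathbb E\langle\phi_{a^*}^2\rangle\le\mathbb E\langle|\phi_{a^*}|\rangle\le15/A.$$
Apply Lemma 4.4(a) with $k=1/(A\varepsilon^2)$ and $\lambda=A\varepsilon/2$. This bounds the term by
$$\mathbb E\big[\mathsf{rev}(J_{a'})-\mathsf{rev}(J'_{a'})\big]+\widetilde O(\varepsilon).$$

**Subtracting the forecasts.** Let $m_i$ be a median value among the candidate vectors that agree with all past answers of type $i$. Each observed error removes at least half of these candidates. So there are $\widetilde O(Kd)$ observed errors in total.

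Put $f(O)=p(\omega)\,(y-\mathbf 1\{m_z\ge p(\omega)\})$. Then $\sum_t\mathbb Ef^2=\widetilde O(Kd)$. Also, $\mathsf{rev}(J)$ equals $\bar f(J)$ plus the mean of $B_w$ over $J$.

Replace $B_w$ by $B_{\tilde w_t}$, at a cost of $2e_t$. The latter function is determined by the history, so by balance its means over $J_{a'}$ and $J'_{a'}$ cancel in expectation. Two applications of Lemma 4.4(b) bound the remainder by $2\lambda\mathbb Ef^2+2A\mathcal I_t(k)/\lambda$, for any $0<\lambda\le1$.

Sum over $t$ and $j$, using (3), Lemma 4.3 and $Ak=\varepsilon^{-2}$. The regret is
$$\widetilde O\big(\varepsilon T+K^{1/4}\sqrt T+\lambda Kd+d/(\lambda\varepsilon^2)\big).$$
Taking $\lambda=\min\{1,1/(\varepsilon\sqrt K)\}$ gives the first bound. For the second, use $m_i=0$ instead. Then $e_t=0$ and $\sum_t\mathbb Ef^2\le T$, and we take $\lambda=\varepsilon$. ∎

### C.5 Adding Markdowns (Proof of Lemma 4.6)

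Use the forecasts of Lemma 2.1, and let the target $p^*$ maximize $B_w+U_w$.

**The policy.** Draw $\omega$ uniformly and let $a$ be its cell. With probability $1-\zeta$, post $p(\omega)$. Otherwise, draw $\rho$ uniformly from the $\Lambda$ values $2h,4h,8h,\dots,2$. If $\rho>2\rho_a$, post $p(\omega)$. If $\rho\le2\rho_a$, subtract from $p(\omega)$ a uniform multiple of $h$ in $[0,\rho)$, and post the result, truncated at zero. The mean markdown is at most $4\zeta/A$.

**Reduction to unforeseen demand.** Given the history, $p(\omega)$ and $p^*$ have the same law. Hence $\mathbb EB_{\tilde w_t}(p^*)\le\mathbb EB_{\tilde w_t}(p_t)+4\zeta/A$. By (1) and Lemmas 2.1 and 4.3, the regret is at most
$$\widetilde O\big(K^{1/4}\sqrt T+Kd+\zeta T/A\big)+\sum_t\mathbb EU_w(p^*).$$
Call a type counted in $U_w(p^*)$ *far* if $m_i<b_{a^*-2}$, and *near* otherwise.

**Far types.** Let $f(O)$ indicate that type $z$ is open and buys although $m_z<p(\omega)$. Let $\phi_a(i,\theta)\in[0,1]$ be the mean of this indicator over $J_a$ for the buyer $(i,\theta)$. By (6), every far type has $\phi_{a^*}=1$.

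Apply Lemma 4.4(a) with $\lambda=1/2$ and $\phi_a^2\le\phi_a$, and then part (b) with $\lambda=1$. The expected weight of far types is at most
$$\mathbb E\langle\phi_{a^*}\rangle\le2\,\mathbb E\bar f(J_{a'})+\frac{4\log A}k\le4\,\mathbb Ef+2A\,\mathcal I_t(k)+\frac{4\log A}k.$$
By Lemma 2.1 and (3), this sums to $\widetilde O(Kd+Akd+(T/k)\log A)$. We may assume $A\le T$, since otherwise the lemma is trivial.

**Near types.** For $\omega$ in cell $a$, let $E(\omega)$ be the set of open types with
$$0<p(\omega)-m_i\le\min\{\rho_a,\Gamma s_i\}.$$
This set is determined by $\omega$ and the history, and every near type lies in $E(\omega^*)$. We have $\mathbb E\,\hat w_t(E(\omega^*))=\mathbb E\,\hat w_t(E(\omega))$. Using (2) twice and averaging over histories,
$$\mathbb E\,w(E(\omega^*))\le4\,\mathbb E\,w(E(\omega))+\widetilde O(K/t).$$

Take $i\in E(\omega)$ and let $D=p(\omega)-m_i$. With probability $\zeta/\Lambda$, the policy marks down using the scale $\rho\in(D,2D]$. The price then lands within $s_i$ of $m_i$ with probability at least $\min\{s_i,D\}/(2D)\ge1/(2\Gamma)$. Therefore
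$$\mathbb E\,w(E(\omega))\le(2\Gamma\Lambda/\zeta)\,\mathbb E\,\mathsf{prog}_{z_t}(p_t).$$
By Lemma 2.1, the near types contribute $\widetilde O(Kd^2/\zeta)$ in total. ∎

## D Proofs for Section 5

Notation in this appendix is local, and $T$ is large. We build a random instance on a small block of coordinates and then take independent copies.

### D.1 Construction of One Block

The parameters are positive integers $A,S,b,N$ with $S\le A$, an integer $0\le r\le\lceil\log_2T\rceil$, a probability $\pi\le1/16$, and a mass $\mu\le1/(100SA\ell)$. Here $\ell=100\lceil\log_2T\rceil^2+1$.

**Codewords.** Let $q\ge\ell$ be a power of two, and let $k=\lceil\log_qT\rceil$. A *codeword* is the graph in $[\ell]\times\mathbb F_q$ of a polynomial of degree at most $k$, evaluated at $\ell$ fixed points. This is the design of Nisan and Wigderson (1994). There are at least $2T$ codewords, and any two share at most $k$ points. Note that $k\le\ell/50$ and $(r+2)k<\ell$.

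For $\xi\in\{0,1\}^{[\ell]\times\mathbb F_q}$, let $\xi_x$ be its restriction to the codeword $x$, and let $|\xi_x|$ be the number of ones there.

**Two gadgets.** A gadget maps a set $Y$ of $N$ codewords, called *keys*, to a law for $\xi$. It has constants $\tau,\beta,c$ with $\mathbb P(|\xi_x|\le\tau)=\beta+c$ for $x\in Y$. A fourth constant $\iota$ measures how quickly a key can be detected.

*The needle gadget* has $N=1$, $\tau=\beta=0$ and $\iota=1$. Bits off the key are independent and uniform. Bits on the key are $rk$-wise independent. To generate them, take one bit from each of $\ell$ evaluations of a random polynomial of degree less than $rk$, over the field of size $2^{\lceil\log_2\ell\rceil}$. When $r=0$, these bits are all zero. This gadget has three properties:

- $c\ge(2\ell)^{-rk}$.
- $\mathbb P(|\xi_x|=0)\le2^{-(\ell-k)}$ for $x\notin Y$.
- The bits on any $r$ codewords outside $Y$ are jointly uniform.

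*The parity gadget* has $N\ge16(r+1)^2$, $\tau=(\ell-1)/2$, $\beta=1/2$ and $\iota=2/N$. Put $\delta=N^{-1/2}$ and $\chi_x=(-1)^{|\xi_x|}$. The law of $\xi$ has density $\frac12(1+\delta\sum_{x\in Y}\chi_x)^2$ with respect to the uniform law.

No codeword is covered by $r+2$ others. So, for a set $Q$ of at most $r+1$ codewords, the bits on $Q$ have density
$$1+\delta\sum_{x\in Y\cap Q}\chi_x+\delta^2\sum_{\{x,x'\}\subseteq Y\cap Q}\chi_x\chi_{x'}. \tag{7}$$
Since $\tau$ is even, $c=\delta\,2^{-\ell}\binom{\ell-1}{\tau}\ge\delta/(4\sqrt\ell)$.

**Light types.** Fix $S$ codewords, called *sessions*, and prices $p_j=\frac12+\frac j{4A}$ for $j\in[A]$. For each session $s'$ and each $j$ there is a *group* $(s',j)$. It has $b$ types of weight $\mu/b$ each, and its own key set $Y$. Its members draw $\xi$ independently from the gadget.

A context is a pair $(s,x)$ of a session and a codeword. In this context, a member of group $(s',j)$ has value
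$$\Big[p_j-\frac12\Big(1-\frac{|s\cap s'|}\ell\Big)\Big]+\frac{\tau-|\xi_x|}{16A\ell}. \tag{8}$$
The group's *window* is the closed interval of radius $1/(16A)$ around the bracketed term. Answers to prices outside the window do not depend on $\xi$. Groups of the same session have disjoint windows. For $s'\ne s$ the windows lie in $(0,1/3)$, and for $s'=s$ they lie in $(1/2,0.82)$.

**Heavy types.** Put $\Delta=c\mu/12$. Add $A+2$ types with constant values:

| Value | Weight |
|---|---|
| $0.9$ | $(0.4+2\Delta)/0.9$ |
| $p_A$ | $0.4/p_A-(0.4+2\Delta)/0.9-\beta\mu$ |
| $p_j$ for $j<A$ | $0.4/p_j-0.4/p_{j+1}-\mu$ |
| $0$ | the remainder |

These weights are positive, by the bound on $\mu$. The price $0.9$ always earns $0.4+2\Delta$. The price $p_j$ earns $0.4+p_j\mu(\varphi-\beta)$, where $\varphi$ is the fraction of group $(s,j)$ with $|\xi_x|\le\tau$.

**Linear representation.** The context $(s,x)$ and a light type are represented by
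$$\Big(0.9,\ \frac{\mathbf 1_s}{2\ell},\ \frac{\mathbf 1_x}{16A\ell}\Big)\qquad\text{and}\qquad\Big(\tfrac1{0.9}\big(p_j-\tfrac12+\tfrac{\tau-\ell}{16A\ell}\big),\ \mathbf 1_{s'},\ \mathbf 1-\xi\Big).$$
Their inner product is (8). Heavy types use only the first coordinate. One more coordinate, on which types vanish, makes contexts unit vectors. Another, on which contexts vanish, makes types distinct. All type entries lie in $[0,1]$, and the dimension is $d_0=2\ell q+3$.

**Contexts.** The sessions are presented in order. Each lasts $M=AN/(16\pi)$ *segments* of $n_0=A/(\pi\mu\iota)$ rounds. We will choose the parameters so that these are integers and $n=SMn_0\le T$.

Each group has $N$ *slots* holding its keys, and each segment has one dummy slot. The slots, at most $2T$ in number, are filled with distinct, uniformly random codewords.

In each segment of session $s$, with probability $\pi$ we choose a uniform $j\in[A]$. If group $(s,j)$ has an unused slot, $x$ is the codeword in its next slot, and we have a *key segment*. In all other cases $x$ is the dummy codeword. The context is $(s,x)$ throughout the segment. All of this is drawn before play, so the contexts are oblivious.

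### D.2 Regret in One Block

**The good event.** Let $\mathcal G$ be the event that the following hold for every group and every codeword $x$ in a slot:

- If $x$ is a key of the group, then $\varphi\ge\beta+c/2$.
- Otherwise, $\varphi=0$ for the needle gadget, and $\varphi\le\beta+c/12$ for the parity gadget.

For the needle gadget, assume $r=0$ or $bc\ge\ell$. For the parity gadget, assume $bc^2\ge\ell$. With $T^{O(1)}$ types, Chernoff and union bounds then give $\mathbb P(\mathcal G)\ge1-T^{-2}$.

Call a price *high* if it exceeds $0.82$. Call it an *arm price* if it lies in $(p_j-\frac1{16A\ell},p_j]$ for some $j$. Such a price sells to the same types as $p_j$. On $\mathcal G$, the per-round regret obeys three lower bounds.

1. A price of at most $1/3$ loses at least $1/15$.
2. Any other price that is neither high nor an arm price loses at least $1/(60A\ell)$. Indeed, if $p_j$ is the first of $p_1,\dots,p_A$ above it, it earns at most $(p_j-\frac1{16A\ell})(0.4/p_j+2\mu)\le0.4-\frac1{60A\ell}$. If it exceeds $p_A$, it earns at most $0.82\cdot0.46<0.38$.
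3. In a dummy segment, every price that is not high loses at least $\Delta$. In a key segment, every high price loses at least $\Delta$.

For the needle gadget, we analyze a modified process in which group $(s,j)$ declines its arm price whenever $x$ is not its key. On $\mathcal G$ this changes nothing. Let $\mathcal R$ be the true expected regret plus $1/T$. Then $\mathcal R$ is at least the expected total loss given by any one of these per-round bounds, or by their maximum.

A round *touches* type $i$ if $z_t=i$ and the price is in the window of its group. Every touch is a *read*, except touches at arm prices in the needle gadget.

**Lemma D.1.** *If the expected number of reads is at most $SAb^{r/(r+1)}/1024$, then $\mathcal R=\Omega(\pi\Delta n)$.*

*Proof.* We help the seller by revealing the type's $\xi_x$ at each read, and by revealing after each segment which slot it used. A group is *eligible* if it has an unused slot and none of its members has been read more than $r$ times.

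**Most groups stay eligible.** Let $\nu=b^{r/(r+1)}/32$. Successive reads of a group hit independent uniform members. So the first $\lfloor\nu\rfloor$ reads hit some member $r+1$ times with probability at most $\nu^{r+1}/b^r\le1/32$. By Markov's inequality, at most $SA/32$ groups in expectation receive more than $\nu$ reads. At most $S\pi M/N=SA/16$ groups in expectation use all their slots.

Hence at most $SA/8$ groups in expectation ever become ineligible. Call a segment *live* if at least $A/2$ groups of its session are eligible when it starts. By Markov's inequality again, at least $3/4$ of the segments are live in expectation.

**Unused keys stay hidden.** Condition on the history before a live segment of session $s$. By (7), or by the third needle property, the likelihood of this history does not depend on the unused slots of eligible groups. It does not depend on the unused dummy slots either. So the posterior is invariant under permuting the contents of all these slots.

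Let $\mathbb P_0$ be the law of the segment if it is a dummy segment. Let $\mathbb P_j$ be its law if it is a key segment for an eligible group $(s,j)$. By the invariance, $x$ and all data of the other groups have the same joint law under both. Let $N_j$ count the touches of group $(s,j)$ in the segment. We claim that
$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\sqrt{\iota\,\mathbb E_0N_j}. \tag{9}$$

For the needle gadget, couple the two runs until the first such touch. This gives $\mathrm{TV}\le\min\{1,\mathbb E_0N_j\}$, which implies (9).

For the parity gadget, fix a member of the group, condition on its earlier reads, and apply (7). Under $\mathbb P_0$, the unread bits of $\xi_x$ are uniform, and there is at least one of them. Under $\mathbb P_j$, they have density $1+\delta'\chi_x$ with $|\delta'|\le2\delta$, because $r\delta\le1/4$. So the member's first touch in the segment adds at most $-\frac12\log(1-\delta'^2)\le4\delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, and later touches add nothing. Pinsker's inequality gives (9).

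**Each live segment is costly.** Let $X$ count the prices in the segment that are not high. If $\mathbb E_0X\ge\pi n_0/100$, the dummy case, which has probability at least $1/2$, contributes loss at least $\Delta\pi n_0/200$.

Otherwise $\sum_j\mathbb E_0N_j\le\mu\,\mathbb E_0X\le A/(100\iota)$. By (9), the total variation averaged over eligible $j$ is then at most $1/\sqrt{50}$. Also $\mathbb P_0(X\ge n_0/2)\le1/50$. So $\mathbb P_j(X<n_0/2)\ge1/2$ on average over eligible $j$. An eligible group is chosen with probability at least $\pi/2$, so the loss is at least $\Delta\pi n_0/8$.

Summing over live segments proves the lemma. ∎

For the needle gadget, every read comes at a price covered by bound 1 or bound 2. A price under bound 1 gives a read with probability at most $S\mu\le A\mu$. A price under bound 2 gives one with probability at most $\mu$. So the expected number of reads is at most $60A\ell\mu\mathcal R$, and Lemma D.1 yields
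$$\mathcal R=\Omega\Big(\min\Big\{\pi\Delta n,\ \frac{Sb^{r/(r+1)}}{\ell\mu}\Big\}\Big). \tag{10}$$

### D.3 Choosing the Parameters (Proof of Theorem 5.1)

Let $K_0$ and $1/\varepsilon$ be powers of four with $1\le K_0\le\varepsilon^{-4}$. Let $\sigma\in[100\ell,200\ell)$ be a power of two. A block uses $SAb+A+2\le4SAb$ types. In Cases 1 and 3 we take $q<2\ell$, so that $d_0=O(\log^4T)$.

**Case 1: $K_0\le1/\varepsilon$.** Use the needle gadget with $r=0$, so that $c=1$, and set
$$b=1,\quad A=\min\{K_0,\varepsilon^{-1/2}\},\quad S=\frac{K_0}A,\quad\mu=\frac{\sqrt\varepsilon}{A\sigma},\quad\pi=\frac{A\sqrt\varepsilon}{16}.$$
Then $n=16\sigma K_0\varepsilon^{-3/2}$, and there are at most $4K_0$ types. By (10), $\mathcal R=\Omega(K_0/\sqrt\varepsilon)=\widetilde\Omega(\varepsilon n)$.

**Case 2: $1/\varepsilon\le K_0\le\varepsilon^{-2}$.** Use the needle gadget with $r=\lceil1/\eta\rceil$, and let $q$ be the smallest power of two that is at least $(2\ell)^{2r/\eta}$. Then $c\ge T^{-\eta}$ and $d_0=(\log T)^{O_\eta(1)}$. Set
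$$b=K_0\varepsilon,\quad A=\sqrt{K_0},\quad S=\frac1{\varepsilon A},\quad\mu=\frac\varepsilon\sigma,\quad\pi=\frac1{16}.$$
Then $n=16\sigma\sqrt{K_0}\,\varepsilon^{-2}$, and there are at most $4K_0$ types.

If $b\ge T^{2\eta}$, then $bc\ge\ell$, and (10) gives $\mathcal R\ge T^{-O(\eta)}\varepsilon n$. If $b<T^{2\eta}$, Case 1 with $1/\varepsilon$ in place of $K_0$ gives the same bound, using no more rounds or types.

**Case 3: $\varepsilon^{-2}\le K_0\le\varepsilon^{-4}$.** Use the parity gadget with $r=\lceil\log_2T\rceil$, $S=1$ and $\pi=1/16$, and set
$$A=\frac1{\varepsilon^2\sqrt{K_0}},\quad N=\sigma^2\varepsilon^2K_0,\quad b=\frac{\sigma^5K_0}A,\quad\mu=\frac1{A\sigma}.$$
Then $n=8\sigma^5\sqrt{K_0}\,\varepsilon^{-2}$, $bc^2\ge\ell$ and $\Delta=\widetilde\Omega(\varepsilon)$. There are $\widetilde O(K_0)$ types.

The expected number of reads is at most $\mu n=8Ab/\sigma$. Since $b^{1/(r+1)}=O(1)$, Lemma D.1 applies for large $T$ and gives $\mathcal R=\widetilde\Omega(\varepsilon n)$.

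**Combining blocks.** Take $\lfloor d/d_0\rfloor$ independent copies of the block on disjoint coordinates, with the same identifiers and weights. Present them one after another. Earlier blocks reveal nothing about later ones, so the regrets add. Any remaining rounds contribute nonnegative regret.

In every case, up to polylogarithmic factors, a block uses $K_0$ types and $\min\{K_0\varepsilon^{-3/2},\sqrt{K_0}\,\varepsilon^{-2}\}$ rounds. This number of rounds equals $T/d$ when
$$K_0=\min\{K,T/d\},\qquad\varepsilon=\Psi/T.$$
These values fall in Case 1 if $K\le(T/d)^{2/5}$, in Case 3 if $K\ge(T/d)^{2/3}$, and in Case 2 otherwise.

Now decrease $K_0$ and $1/\varepsilon$ by at most polylogarithmic factors, to powers of four in the same case, so that the instance has at most $K$ types and $T$ rounds. This is possible unless $T/d$ is itself polylogarithmic. In that event $\Psi=\widetilde O(d)$, and we use Case 1 with $K_0=\varepsilon=1$, which needs only $16\sigma\le d_0$ rounds per block.

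Averaged over the random instance, the total regret is $\widetilde\Omega(\Psi)$ in Cases 1 and 3, and at least $T^{-O(\eta)}\Psi$ in Case 2. Some fixed population and context sequence attain this average. Rescaling $\eta$ completes the proof. ∎
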